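# Sample Size for Sensor Fusion Under Convex Costs: The Role of the Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to fuse $N$ sensors of unknown joint distribution so that, with fixed confidence, the expected cost is within $\epsilon$ of that of the best Lipschitz fusion rule. Let $N\ge3$, and let the cost be any convex, Lipschitz, non-monotone function $\varphi$ of the error. The answer is then of exact order $\epsilon^{1-N}/w(\epsilon)$, where $w$ is the inverse of the second modulus of smoothness of $\varphi$. Consequently, empirical cost minimization over Lipschitz rules has optimal order precisely when $\varphi$ has a corner.

If the density of the sensor outputs is bounded by a sufficiently large constant, a different formula holds, up to logarithmic factors. For the costs $|t|^q$ with $1<q<2$, it contains a regime that the square cost does not have. The results extend to Hölder rules of order $\beta<N/2$, in some cases up to logarithmic factors. The upper bounds are attained by correcting a coarse rule with Haar kernel Nadaraya-Watson estimators at many resolutions, in $O(n\log n)$ time.

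**Subject Terms:** Sensor fusion, sample size, convex cost, modulus of smoothness, Nadaraya-Watson estimator.

## 1 Introduction

When the errors of a group of sensors are dependent and hard to model, the rule that combines their outputs has to be learned from examples. Rao [11] required the learned rule to be nearly as good as the best member of a class of smooth rules, and proposed the Nadaraya-Watson estimator with Haar kernels. His guarantee concerns the square cost. It carries an additional error term when the regression function is outside the class, and he asked for lower bounds on the sample size. Since the designer of a fusion system also chooses the cost, we study the sample size as a function of the cost, with no smoothness assumption on the Bayes rule.

A system of $N$ sensors responds to an input $X$ with an output $Y\in[0,1]^N$. The law of $(X,Y)$ is unknown, and independent examples from it are given. Reporting $z\in\mathbb R$ when the input is $x$ costs $\ell(z,x)$, where $\ell$ is measurable, and is convex and 1-Lipschitz in $z$. Put
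$$I(f)=E[\ell(f(Y),X)-\ell(0,X)].$$
The subtracted term only serves to keep $I$ finite.

Let $\mathcal F$ be a Hölder class of order $\beta$, and let $f^*$ minimize $I$ over $\mathcal F$. The class of [11] has $\beta=1$. We assume throughout that
$$p=N/\beta>2 .$$

A *fuser* is a possibly randomized procedure that maps the sample to a function $\hat f$ with values in $[-R,R]$, where $R$ is any sufficiently large constant. As in [11], $\hat f$ need not belong to $\mathcal F$. Let $\mathcal P_B$ consist of the laws under which $Y$ has a density bounded by $B$, and let $\mathcal P_\infty$ consist of all laws. Fix $0<\delta<1/2$. We denote by $n_B(\epsilon)$ the least sample size for which some fuser satisfies
$$P[I(\hat f)-I(f^*)>\epsilon]<\delta\qquad\text{for every law in }\mathcal P_B. \tag{1.1}$$

The cost enters through its second modulus of smoothness and the inverse of that modulus:
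$$\rho(v)=\sup_{z,x}\,[\ell(z+v,x)+\ell(z-v,x)-2\ell(z,x)],\qquad w(\epsilon)=\max\{v\in[0,1]:\rho(v)\le\epsilon\}.$$
We exclude affine costs by assuming $\rho(1)>0$. Define $\Psi_B=U+V_B$, where
$$U(\epsilon)=\frac{w(\epsilon)^{2-p}}{\epsilon^2},\qquad V_B(\epsilon)=\epsilon^{1-p}\sup_{w(\epsilon)\le v\le1}\ \frac1v\,\min\Big\{1,\frac{B\rho(v)}v\Big\}^{p/2-1}. \tag{1.2}$$

The lower bounds require the cost to be *two-sided* (Section 2). This condition holds for every cost $\varphi(z-x)$, $x\in\mathbb R$, with $\varphi$ convex, 1-Lipschitz and not monotone. For two-sided costs, small $\epsilon$, and $B_0\le B\le\infty$, where $B_0$ depends on the cost, we prove that
$$c\,\Psi_B(\epsilon)/\log(1/\epsilon)\ \le\ n_B(\epsilon)\ \le\ C\,\Psi_B(\epsilon)\log^{2p}(1/\epsilon). \tag{1.3}$$
If the law is unrestricted and $p\ge3$, the logarithms disappear for every two-sided cost:
$$n_\infty(\epsilon)\asymp \frac{\epsilon^{1-p}}{w(\epsilon)} . \tag{1.4}$$
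They also disappear for moduli of power type in the ranges shown in Table 1.

| laws | range of $p$ | exponent $e$ in $n_B(\epsilon)\asymp\epsilon^{-e}$ |
|---|---|---|
| all | $2<p\le3$ | $2+(p-2)/q$ |
| all | $p\ge3$ | $p-1+1/q$ |
| density at most $B$ | $2<p<4$ | $2+(p-2)/q$ |
| density at most $B$ | $4<p<2q'$ | $p(q+1)/(2q)$ |
| density at most $B$ | $p>2q'$ | $p-1$ |

Table 1: Sample sizes for two-sided costs with $\rho(v)\asymp v^q$ on $[0,1]$. Here $1\le q\le2$, $q'=q/(q-1)$, and $B\ge B_0$ is fixed.

Here is an informal explanation of (1.4). A smooth rule can lower its cost by about $\epsilon$ by adjusting itself on $\epsilon^{-p}$ small cells. Suppose that the sample visits only a fraction $\nu$ of these cells. The fuser can compensate by moving a larger distance $v$ on the visited cells, which earns about $\nu v$. Misleading examples make this move cost about $\rho(v)$. Hence $v=w(\epsilon)$ and $\nu=\epsilon/w(\epsilon)$.

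Several earlier results bear on this problem. Empirical cost minimization over $\mathcal F$ needs $O(\epsilon^{-p})$ examples for any Lipschitz cost, by the usual entropy bounds [8, 14]. The closest work is that of Rakhlin, Sridharan and Tsybakov [10], which treats the square cost. For entropy exponent $p>2$ they obtain the upper bound $\epsilon^{-p}$ and a lower bound $\epsilon^{1-p}$.

For general costs and adversarial data, Rakhlin and Sridharan [9] show that the curvature of the cost does not affect the rate when $p>2$. Strong convexity is known to help for smaller classes [1], and smoothness is known to help when the optimal cost is small [12]. By (1.4), curvature does affect the rate for independent examples and $p\ge3$, and more curvature makes the problem harder.

Our estimator uses familiar components. Its first stage is multiscale projected gradient descent [6, 7, 15]. Its second stage is one functional gradient step in the sense of [5], built from the Haar kernel estimator of [4, 11]. In the lower bound, cells with independent hidden labels are as in [10]. The device of concealing light cells among heavy ones, with its Poisson analysis, comes from distribution testing [3, 13].

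Section 2 collects the properties of the class and of the cost. Section 3 constructs the estimator, and Section 4 proves the lower bounds. Section 5 discusses computation and gives examples.

## 2 Preliminaries

Positive constants $c,C$ may depend on $N$, $\mathcal F$, $\ell$, $R$ and $\delta$. They do not depend on $B$ unless we say so. We always take $\epsilon$ sufficiently small, and write
$$w=w(\epsilon),\qquad \tau=\epsilon/w .$$

Let $r=\lceil\beta\rceil-1$ and $k>0$. The class $\mathcal F$ consists of the functions $f:[0,1]^N\to[0,1]$ whose derivatives of orders $1,\dots,r$ are bounded by $k$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $k$ in the maximum norm. It is compact in the uniform norm, so $f^*$ exists.

Let $\mathcal J_m$ be the partition of $[0,1]^N$ into $2^{Nm}$ dyadic cubes. For $y$ in a cube with lower corner $y_J$, put $e_{m,\alpha}(y)=(2^m(y-y_J))^\alpha\in[0,1]$. Here $\alpha$ ranges over the $D$ multi-indices of degree at most $r$. For $\beta\le1$ we have $D=1$ and $e_{m,0}=1$.

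**Lemma 2.1** *There is a constant $h_0\ge1$ such that, with $h_m=h_02^{-\beta m}$, every $f\in\mathcal F$ satisfies*
$$\Big\|f-\sum_{m\le j}\sum_\alpha a_{m,\alpha}e_{m,\alpha}\Big\|_\infty\le h_j\qquad(j\ge0),$$
*for functions $a_{m,\alpha}$ that are constant on the cubes of $\mathcal J_m$ and obey $|a_{m,\alpha}|\le h_m$.*

**Proof:** On each cube of $\mathcal J_m$, let $T_mf$ be the Taylor polynomial of degree $r$ at the lower corner, and let $T_{-1}f=0$. Then $\|f-T_mf\|_\infty\le C2^{-\beta m}$. Thus $T_mf-T_{m-1}f$ is, on each cube, a polynomial bounded by $C2^{-\beta m}$. Rescale the cube and use the equivalence of norms on polynomials of degree at most $r$. □

We write $\ell'$ for the right derivative of $\ell$ in $z$.

**Lemma 2.2**

*(i) The function $\rho$ is convex, $\rho(v)/v$ is nondecreasing, and $0<\rho(v)\le2v$ for $v>0$. Also $\rho(u)\le(1+u/v)^2\rho(v)$ for $u\ge0$.*

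*(ii) For all real $u$, $\ \ell(z-u,x)\le\ell(z,x)-u\,\ell'(z,x)+\rho(|u|)$.*

*(iii) We have $\rho(w)=\epsilon$ and $\epsilon/2\le w\le C\sqrt\epsilon$. For $T\ge1$, $U(\epsilon/T)\le T^pU(\epsilon)$ and $V_B(\epsilon/T)\le T^pV_B(\epsilon)$.*

**Proof:** The function $\rho$ is a supremum of convex even functions that vanish at $0$ and are at most $2|v|$. A second difference of step $jv$ is a sum of $j^2$ second differences of step $v$, so $\rho(jv)\le j^2\rho(v)$. Together with $\rho(1)>0$, this gives (i). Part (ii) follows from $\ell(z+u,x)\ge\ell(z,x)+u\ell'(z,x)$.

The first claims of (iii) follow from (i). Convexity gives $w(\epsilon/T)\ge w/T$, and hence the bound on $U$. For $v\in[w/T,w]$, the expression under the supremum in (1.2) is at most $T$ times its value at $w$. This gives the bound on $V_B$. □

Taking $v=w$ in (1.2), and noting that $\tau\le2$, we obtain for $B\ge1$
$$U=\epsilon^{-p}\tau^{p-2},\qquad V_\infty=\epsilon^{-p}\tau,\qquad V_B\ge c\,\epsilon^{-p}\tau^{p/2}=c\,(\epsilon w)^{-p/2}. \tag{2.1}$$

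The cost is **two-sided** if there is $\kappa\in(0,1/8]$ with the following property. For each $v\in(0,\kappa]$ there are $z_1\in[1/4,3/4]$ and inputs $x_0,x_+,x_-$, not necessarily distinct, such that:

(a) $\ell(z_1+v,x_0)+\ell(z_1-v,x_0)-2\ell(z_1,x_0)\ge\kappa\rho(v)$;

(b) $\ell'(z,x_+)\ge\kappa$ and $\ell'(z,x_-)\le-\kappa$ whenever $|z-z_1|\le2\kappa$.

For a cost $\varphi(z-x)$ with $\varphi$ not monotone, take $z_1=1/2$. A suitable translate $x_0$ gives (a). Fixed inputs $x_+$ far to the left and $x_-$ far to the right give (b).

**Lemma 2.3** *Let the cost be two-sided and $0<v\le\kappa$, and put $\gamma=\kappa^2\rho(v)/(16v)$. There are $z_0\in[1/8,7/8]$ and a law $Q$ on $\{x_0,x_+,x_-\}$, giving each point mass at least $\kappa/4$, such that $\Gamma(u)=E_Q[\ell(z_0+u,X)-\ell(z_0,X)]$ satisfies*
$$\gamma|u|\,1\{|u|\ge2v\}\le\Gamma(u)\le\rho(|u|)\qquad(u\in\mathbb R).$$
*Moreover, $\ell'(z,x_+)\ge\kappa$ on $[z_0-\kappa,z_0]$.*

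**Proof:** Give mass $\kappa/4$ to each of the three inputs. These masses contribute at most $3\kappa/4$ in absolute value to the mean secant slope over $[z_1-v,z_1+v]$. The remaining mass exceeds $3/4$. By (b), it can be divided between $x_+$ and $x_-$ so that the mean secant slope vanishes.

Then $\Phi(z)=E_Q\ell(z,X)$ satisfies
$$\Phi(z_1-v)=\Phi(z_1+v)\ge\Phi(z_1)+\kappa^2\rho(v)/8 .$$
So $\Phi$ has a global minimizer $z_0$ within $v$ of $z_1$, and $\Gamma(\pm2v)\ge\kappa^2\rho(v)/8$. Convexity gives the lower bound on $\Gamma$. Finally, $\Gamma(u)\le\Gamma(u)+\Gamma(-u)\le\rho(|u|)$, and the last claim follows from (b). □

## 3 Multiresolution Nadaraya-Watson Estimator

We are given $2n$ examples, denoted by $(X_t,Y_t)$ and $(X_i',Y_i')$ for $1\le t,i\le n$. Let $m_0$ be the first level with $h_m\le w$. Let $m_1$ be the first level $m\ge m_0$ with $h_m\le\epsilon$. The average number of examples per cube at level $m$ is
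$$\nu_m=n2^{-Nm}\asymp nh_m^p .$$

**First stage.** We form rules $f_t=\sum_{m\le m_0}\sum_\alpha a_{m,\alpha}e_{m,\alpha}$, starting from $f_1=0$. At step $t$, for each $m\le m_0$ and each $\alpha$, subtract
$$h_m\nu_m^{-1/2}\,\ell'(f_t(Y_t),X_t)\,e_{m,\alpha}(Y_t)$$
from the value of $a_{m,\alpha}$ on the cube containing $Y_t$, and truncate the result to $[-h_m,h_m]$. Put $\bar f=\frac1n\sum_{t\le n}f_t$.

**Second stage.** Draw independent uniform indices $t_i\in\{1,\dots,n\}$, and put $G_i=\ell'(f_{t_i}(Y_i'),X_i')$. For $m_0<m\le m_1$ and $y\in J\in\mathcal J_m$, define the Haar kernel Nadaraya-Watson estimator
$$Z_{m,\alpha}(y)=\frac{\sum_{Y_i'\in J}G_i\,e_{m,\alpha}(Y_i')}{|\{i:Y_i'\in J\}|},$$
with value $0$ on empty cubes. Set
$$\lambda_m=\begin{cases}w/(4\tau+\nu_m^{-1/2}),&\nu_m\ge1,\\[2pt] w\big(\epsilon/\min\{1,B\nu_m\}\big),&\nu_m<1,\end{cases}$$
where the second line is a value of the function $w(\cdot)$. Finally, put
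$$\eta_m=\frac{h_m^2(1+1/\nu_m)}{\lambda_m},\qquad \theta_m=\frac{\sqrt{\eta_m}}{\sum_{m_0<j\le m_1}\sqrt{\eta_j}} .$$
The fuser is
$$\hat f=\bar f-u,\qquad u=\sum_{m_0<m\le m_1}\sum_\alpha\frac{\theta_m}{D}\,\lambda_m\,e_{m,\alpha}Z_{m,\alpha}. \tag{3.1}$$
If $m_1=m_0$, then $u=0$. Since $\lambda_m\le\max\{1,w^2/(4\epsilon)\}\le C$, the function $\hat f$ is bounded by a constant that depends only on $\mathcal F$ and $\ell$. We take $R$ at least this large.

**Theorem 3.1** *Let $p>2$, $1\le B\le\infty$ and $n\ge\Psi_B(\epsilon)$. For every law in $\mathcal P_B$, the fuser (3.1) satisfies*
$$P[I(\hat f)-I(f^*)>CL\epsilon]\le\frac{C}{n\epsilon^2}$$
*with $L=\log^2(1/\epsilon)$. One may take $L=1$ if $B=\infty$. One may also take $L=1$, with $C$ depending on $B$, if $\rho(v)\asymp v^q$ on $[0,1]$ and $p\notin\{4,2q'\}$.*

**Proof:** Let $\mu$ be the law of $Y$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. For a fresh pair $(X,Y)$, with $f_t$ held fixed, put $g_t(Y)=E[\ell'(f_t(Y),X)\mid Y]$. Let $\bar g=\frac1n\sum_tg_t$. Let $f^0$ be the expansion of $f^*$ in Lemma 2.1 up to level $m_0$.

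Convexity gives $I(\hat f)\le\frac1n\sum_tI(f_t-u)$ and $I(f_t)-I(f^*)\le\langle g_t,f_t-f^*\rangle$. With Lemma 2.2(ii), we obtain $I(\hat f)-I(f^*)\le A_1+A_2$, where
$$A_1=\frac1n\sum_t\langle g_t,f_t-f^0\rangle,\qquad A_2=\langle\bar g,f^0-f^*\rangle-\langle\bar g,u\rangle+\int\rho(|u|)\,d\mu .$$

*Step 1: the first stage.* Consider projected gradient descent on a convex set, started at $0$, with step $\sigma$ and arbitrary vectors $\nabla_t$. For every $a$ in the set it satisfies [15]
$$\sum_t\nabla_t\cdot(a_t-a)\le\frac{|a|^2}{2\sigma}+\frac\sigma2\sum_t|\nabla_t|^2 .$$
At level $m$ we have $|a|^2\le D2^{Nm}h_m^2$, $|\nabla_t|^2\le D$ and $\sigma=h_m\nu_m^{-1/2}$. Summing over the levels gives
$$\frac1n\sum_t\ell'(f_t(Y_t),X_t)(f_t-f^0)(Y_t)\le D\sum_{m\le m_0}h_m\nu_m^{-1/2}\le\frac{Cw^{1-p/2}}{\sqrt n}\le C\epsilon .$$
Here we used $p>2$ and $n\ge U(\epsilon)$. The left side differs from $A_1$ by an average of $n$ bounded martingale differences. Hence
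$$P[A_1>C\epsilon]\le C/(n\epsilon^2). \tag{3.2}$$

*Step 2: the second stage.* Condition on the first half of the sample, and denote the conditional expectation by $E'$. The pairs $(G_i,Y_i')$ are then independent and identically distributed, with regression function $\bar g$.

Fix $m$ and $\alpha$, and ignore cubes of measure zero. For $J\in\mathcal J_m$, let $Z_J$ be the value of $Z_{m,\alpha}$ on $J$, and let $n_J$ be the number of points $Y_i'$ in $J$. Put
$$r_J=\frac1{\mu(J)}\int_J\bar g\,e_{m,\alpha}\,d\mu,\qquad \pi_J=1-(1-\mu(J))^n\ge\frac{n\mu(J)}{1+n\mu(J)} .$$
Conditioning on $n_J$ gives
$$E'Z_J=\pi_Jr_J,\qquad E'Z_J^2\le\pi_Jr_J^2+E'\frac{1\{n_J>0\}}{n_J}\le\pi_Jr_J^2+\frac2{n\mu(J)} .$$
We claim that
$$\sum_J\mu(J)\,E'\rho(\lambda_m|Z_J|)\le6\epsilon+\frac{\lambda_m}2\sum_J\mu(J)\pi_Jr_J^2 . \tag{3.3}$$

If $\nu_m<1$, use $|Z_J|\le1$ and $\pi_J\le\min\{1,B\nu_m\}$. The left side is at most $\rho(\lambda_m)\min\{1,B\nu_m\}\le\epsilon$.

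If $\nu_m\ge1$, Lemma 2.2(i) gives $\rho(v)\le2\epsilon+2\epsilon v^2/w^2$. The left side is then at most
$$2\epsilon+\frac{2\epsilon\lambda_m^2}{w^2}\Big(\sum_J\mu(J)\pi_Jr_J^2+\frac2{\nu_m}\Big).$$
Now (3.3) follows from $\lambda_m\le w^2/(4\epsilon)$ and $\lambda_m\le w\sqrt{\nu_m}$.

To bound $A_2$, expand $f^0-f^*$ by Lemma 2.1 up to level $m_1$; the remainder contributes at most $\epsilon$. Apply Jensen's inequality to $\rho(|u|)$ with the weights $\theta_m/D$. By (3.3), the pair $(m,\alpha)$ contributes to $E'A_2$ at most
$$\frac{6\theta_m\epsilon}D+\sum_J\mu(J)\Big(h_m|r_J|-\frac{\theta_m\lambda_m}{2D}\pi_Jr_J^2\Big)\le\frac{6\theta_m\epsilon}D+\frac{Dh_m^2}{2\theta_m\lambda_m}\sum_J\frac{\mu(J)}{\pi_J}.$$
The last sum is at most $1+1/\nu_m$. Therefore
$$E'A_2\le7\epsilon+\frac{D^2}2\Big(\sum_m\sqrt{\eta_m}\Big)^2 . \tag{3.4}$$

*Step 3: summing over resolutions.* Write $h=h_m$, so that $c\epsilon\le h\le w$. The definitions give
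$$\eta_m\asymp\frac{h^{2-p/2}}{w\sqrt n}+\epsilon\Big(\frac hw\Big)^2\quad(\nu_m\ge1),\qquad \eta_m\asymp\frac{h^2}{\lambda_m\nu_m}\asymp\frac{h^{2-p}}{\lambda_mn}\quad(\nu_m<1). \tag{3.5}$$

Suppose first that $B=\infty$. If $\nu_m<1$, then $\lambda_m=w$, and $n\ge V_\infty$ gives $\eta_m\le C\epsilon(\epsilon/h)^{p-2}$. If $\nu_m\ge1$, use $n\ge U$ when $p\le3$ and $n\ge V_\infty$ when $p\ge3$. The first term in (3.5) is then at most
$$\epsilon(h/w)^{2-p/2}\qquad\text{or}\qquad\epsilon(h/w)^{1/2}(\epsilon/h)^{(p-3)/2},$$
respectively. In both cases $\eta_m\le C\epsilon(h/w)^{1/2}$. These bounds are geometric in $m$, so $\sum_m\sqrt{\eta_m}\le C\sqrt\epsilon$.

Now let $B$ be finite. We show that $\eta_m\le C\epsilon$ at every level.

If $\nu_m\ge1$ and $p\le4$, this follows from $n\ge U$. If $\nu_m\ge1$ and $p>4$, then $h\ge cn^{-1/p}$. The first term in (3.5) is at most $Cn^{-2/p}/w$, which is at most $C\epsilon$ by (2.1).

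If $\nu_m<1$, put $s^2=\min\{1,B\rho(\lambda_m)/\lambda_m\}$. Since $\lambda_m\in[w,1]$, we have $n\ge\epsilon^{1-p}s^{p-2}/\lambda_m$. Hence
$$\eta_m\le C\epsilon\,\big(\epsilon/(sh)\big)^{p-2}.$$
This suffices when $s=1$ or $\lambda_m=1$, since then $s\ge c$. Otherwise $s^2\lambda_m=B\rho(\lambda_m)\ge\epsilon/\nu_m$, and so also
$$\eta_m\le C\epsilon\,(sh/\epsilon)^2 .$$
One of the last two bounds is at most $C\epsilon$. There are $O(\log(1/\epsilon))$ levels, so (3.4) is at most $C\epsilon\log^2(1/\epsilon)$.

If in addition $\rho(v)\asymp v^q$ and $B$ is fixed, then for $\nu_m<1$ we have $\lambda_m\asymp\min\{1,(\epsilon/\nu_m)^{1/q}\}$. Thus
$$\eta_m\asymp\frac{h^{2-p}}n+\frac{h^{2-p/q'}}{w\,n^{1/q'}} .$$
When $p\notin\{4,2q'\}$, these two terms and the two terms for $\nu_m\ge1$ are geometric sequences with ratios different from one. Each is at most $C\epsilon$ on its range of levels. So again $\sum_m\sqrt{\eta_m}\le C\sqrt\epsilon$.

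In all cases, $E'A_2\le CL\epsilon$.

*Step 4: concentration.* We use the Efron-Stein inequality [2, Theorem 3.1]. It states that a function $W$ of independent variables has $\operatorname{Var}W\le\sum_iE(W-W_i)^2$ whenever $W_i$ does not depend on the $i$th variable.

Deleting $(G_i,Y_i')$ changes $Z_{m,\alpha}$ only on the cube $J$ containing $Y_i'$, and there by at most $2/n_J$. Given $Y_i'$, the variable $n_J-1$ is binomial with parameters $n-1$ and $\mu(J)$. Hence
$$E'\frac{\mu(J)^2}{n_J^2}\le E'\frac{2\mu(J)^2}{n_J(n_J+1)}\le\frac2{n^2}.$$
The functional $I$ is 1-Lipschitz in $L^1(\mu)$, and $\sum_m\theta_m\lambda_m\le C$. By Minkowski's inequality, the deletion changes $I(\hat f)$ by at most $C/n$ in root mean square. The conditional variance of $I(\hat f)$ is therefore at most $C/n$.

Since $E'I(\hat f)-I(f^*)\le A_1+CL\epsilon$, Chebyshev's inequality and (3.2) complete the proof. □

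**Corollary 3.1** *For $p>2$ and $1\le B\le\infty$, we have $n_B(\epsilon)\le CL^p\,\Psi_B(\epsilon)$, with $L$ as in Theorem 3.1.*

**Proof:** The failure probability in Theorem 3.1 is at most $Cw^{p-2}$, which tends to zero. Apply the theorem with $\epsilon/(C'L)$ in place of $\epsilon$, for a large constant $C'$, and use Lemma 2.2(iii). □

## 4 Lower Bounds

In this section the cost is two-sided. Put $K=1+4/\kappa$ and $B_0=192K/\kappa^3$.

**Theorem 4.1** *Let $p>2$ and $B_0\le B\le\infty$. Then:*

*(a) $n_B(\epsilon)\ge c\,V_B(\epsilon)$;*

*(b) $n_B(\epsilon)\ge c\,U(\epsilon)/\log(1/\epsilon)$;*

*(c) $n_B(\epsilon)\ge c\,U(\epsilon)$ if $\rho(v)\asymp v^q$ on $[0,1]$.*

All three parts come from one construction, which we first describe for a single cell. Fix $v\in(0,\kappa]$, and take $Q,z_0,\Gamma,\gamma$ from Lemma 2.3. Fix also $s\in(0,1]$, $\nu>0$ and $b\ge2$.

Under a reference law $P_0$, with expectation $E_0$, the cell contains a Poisson$(\nu)$ number $j$ of inputs $x^{(1)},\dots,x^{(j)}$, drawn independently from $Q$. For $\xi$ in the support of $Q$, let $Q_\xi=(1-s)Q+s\delta_\xi$, where $\delta_\xi$ is the point mass at $\xi$. Replacing $Q$ by $Q_\xi$ gives the likelihood ratio
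$$\Lambda_\xi=\prod_{i\le j}\big(1+s\zeta_\xi(x^{(i)})\big),\qquad \zeta_\xi(x)=\frac{1\{x=\xi\}}{Q(\xi)}-1 .$$
Writing $E_\xi$ for the average over $\xi\sim Q$, put
$$\Delta=\min\{E_\xi|\Lambda_\xi-1|,\ E_\xi\Lambda_\xi\},\qquad S=(1-1/b)E_\xi\Lambda_\xi+e^{-(b-1)\nu}b^j .$$
Let $\mathcal A$ be the event $2s\Delta>\gamma S$.

The $L^1$ distance between $Q_\xi^j$ and $Q^j$ is at most $2sj$. Also $E_0\Lambda_\xi^2=\exp(\nu s^2E_Q\zeta_\xi^2)$. Hence
$$E_0\Delta\le2s\nu,\qquad E_0\Delta^2\le e^{4\nu s^2/\kappa}-1. \tag{4.1}$$

**Lemma 4.1** *There is a constant $c_0>0$ with the following property. Suppose that $0<h\le c_0$, $2\le b\le B$, $b\gamma\le6Ks$, and*
$$(1-s)\rho(h)\le\kappa sh/2,\qquad v\,E_0\Delta+E_0[\Delta1_{\mathcal A}]\le c_0h. \tag{4.2}$$
*Then $n_B(csh)\ge c\,\nu h^{-p}$.*

**Proof:** Fix a nonzero smooth function $\psi$ with values in $[0,1]$, supported in the interior of the unit cube. Divide $[0,1]^N$ into $M\asymp h^{-p}$ equal cubic cells, and let $\psi_J$ be the rescaled copy of $\psi$ on the cell $J$. If $Mh^p$ is below a suitable constant and $h\le\kappa$, then $z_0-h\sum_{J\in\mathcal S}\psi_J$ belongs to $\mathcal F$ for every set $\mathcal S$ of cells.

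*A random law.* Choose the type of each cell independently.

- With probability $1/b$ the cell is *heavy*. It has mass $\mu_J=b/M$ and input law $Q$.
- Otherwise the cell is *light*. It has mass $\mu_J=1/M$ and input law $Q_{\xi_J}$, where $\xi_J\sim Q$.

Within a cell, $Y$ is uniform and independent of $X$. This defines a measure $\mu$ on pairs $(x,y)$, whose total mass satisfies $|\mu|\ge1$ and $E|\mu|\le2$. The law $\mu/|\mu|$ belongs to $\mathcal P_B$. Define the gain of a rule $f$ by
$$\mathcal G(f)=\int[\ell(z_0,x)-\ell(f(y),x)]\,d\mu ,$$
so that $I(\hat f)-I(f)=(\mathcal G(f)-\mathcal G(\hat f))/|\mu|$.

*The gain of a smooth rule.* Let $\mathcal S$ consist of the light cells with $\xi_J=x_+$, and put $f^\circ=z_0-h\sum_{J\in\mathcal S}\psi_J$. On such a cell, moving down from $z_0$ by $u\le h$ gains at least
$$s\kappa u-(1-s)\rho(u)\ge s\kappa u/2,$$
by Lemma 2.3, (4.2) and the monotonicity of $\rho(u)/u$. Each cell lies in $\mathcal S$ independently with probability at least $\kappa/8$. Therefore
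$$\mathcal G(f^\circ)\ge3c_1sh \tag{4.3}$$
with probability at least $1-C/M$, where $c_1$ depends only on $\kappa$ and $\psi$.

*The gain of a fuser.* Consider a fuser that uses $n\le\nu M/40$ examples. Generate a Poisson process of intensity $\nu M\mu$, and give the fuser $n$ of its points, chosen in random order. If there are fewer than $n$ points, set $\hat f=z_0$. By Chebyshev's inequality this happens with probability at most $1/10$. Otherwise the fuser receives an independent sample from $\mu/|\mu|$.

Put
$$d_\xi(u)=\ell(z_0+u,\xi)-\ell(z_0,\xi)-\Gamma(u).$$
Then $|d_\xi(u)|\le2|u|$ and $E_\xi d_\xi(u)=0$. With $u=\hat f(y)-z_0$, Lemma 2.3 gives $\mathcal G(\hat f)\le\sum_JH_J$, where $H_J$ is the average over $y\in J$ of
$$-\mu_J\,\gamma|u|\,1\{|u|\ge2v\}-\frac sM\,1\{J\text{ light}\}\,d_{\xi_J}(u).$$
Since $|u|\le R+1$ and $b\gamma\le6Ks$, we have $|H_J|\le Cs/M$.

Let $\mathcal D$ consist of the Poisson process and all auxiliary randomization. Given $\mathcal D$, the function $\hat f$ is fixed and the cells are independent. Hence
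$$P\Big[\sum_J\big(H_J-E[H_J\mid\mathcal D]\big)>c_1sh\Big]\le\frac C{Mh^2}\le Ch^{p-2}. \tag{4.4}$$

The positions of the points within a cell carry no information about its type. The inputs observed in the cell have marginal density
$$\bar\Lambda=(1-1/b)E_\xi\Lambda_\xi+b^{-1}e^{-(b-1)\nu}b^j$$
with respect to $P_0$. Bayes' formula gives $\bar\Lambda\,E[M\mu_J\mid\mathcal D]=S$. Since $E_\xi d_\xi(u)=0$, it also gives
$$\bar\Lambda\,\big|E[1\{J\text{ light}\}d_{\xi_J}(u)\mid\mathcal D]\big|\le|E_\xi[\Lambda_\xi d_\xi(u)]|\le2|u|\Delta .$$
Considering $|u|<2v$ and $|u|\ge2v$ separately, we find that
$$E[H_J\mid\mathcal D]\le\frac{4sv\Delta+2(R+1)s\Delta1_{\mathcal A}}{M\bar\Lambda}.$$
The sum of the right sides over $J$ is nonnegative. Its expectation is
$$4svE_0\Delta+2(R+1)sE_0[\Delta1_{\mathcal A}]\le Cc_0sh .$$
For small $c_0$, Markov's inequality shows that this sum is at most $c_1sh$ with probability at least $9/10$. Also $|\mu|\le20$ with probability at least $9/10$.

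Combine these facts with (4.3) and (4.4), taking $c_0$ small. With probability at least $1/2$, the fuser receives its $n$ examples and
$$I(\hat f)-I(f^*)\ge I(\hat f)-I(f^\circ)\ge c_1sh/20 .$$
For some realization of the law, this inequality therefore has probability at least $1/2>\delta$. □

**Proof of Theorem 4.1:** By Lemma 2.2(iii), it suffices to prove each bound for $n_B(c\epsilon)$. Below, $c_2$ is a sufficiently small constant.

(a) Choose $v\in[w,\kappa]$ at which the supremum in (1.2) is attained up to a constant factor. This is possible because the expression is at most $1/\kappa$ on $[\kappa,1]$ and at least $c$ at $v=\kappa$. Put
$$s^2=\min\Big\{1,\frac{B\gamma}{6K}\Big\},\qquad b=\frac{6Ks^2}\gamma,\qquad h=\frac\epsilon s,\qquad \nu=\frac{c_2\epsilon}{s^2v}.$$

If $s=1$, the first condition in (4.2) is trivial. If $s<1$, then $B\ge B_0$ gives $s\ge s^2\ge2\rho(v)/(\kappa v)$. Since $\epsilon\le\rho(v)$, it follows that $h\le v$. Thus $\rho(h)/h\le\rho(v)/v\le\kappa s/2$, as required.

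In either case $s^2\ge\gamma$ and $s^2\ge\epsilon$. So $6K\le b\le B$, $b\gamma\le6Ks$ and $h\le\sqrt\epsilon$. Moreover,
$$b\nu=\frac{96Kc_2\,\epsilon}{\kappa^2\rho(v)}\le1 .$$

We next show that $\mathcal A$ is empty. If $j=0$, then $\Delta=0$. If $j\ge1$, convexity in $s$ gives $\Delta\le(1+4s/\kappa)^j-1\le sK^j$. Therefore
$$\gamma S\ge e^{-1}\gamma b^j\ge e^{-1}\gamma\,(b/K)K^j=(6/e)s^2K^j\ge2s\Delta .$$
By (4.1), $vE_0\Delta\le2c_2h$. Lemma 4.1 now gives
$$n_B(c\epsilon)\ge c\,\nu h^{-p}\ge c\,\epsilon^{1-p}s^{p-2}/v\ge c\,V_B(\epsilon).$$

(b) By (2.1), $V_B\ge c\tau U$. In view of (a), we may assume that $\tau\log(1/\epsilon)$ is smaller than any prescribed constant. Take
$$v=h=w,\qquad b=2,\qquad s=2\tau/\kappa,\qquad \nu=\frac{c_2}{s^2\log(1/\epsilon)} .$$
The first condition in (4.2) holds, and $b\gamma\le6Ks$.

The number $\sigma=\gamma/(4s+\gamma)$ is a positive constant. Since $S\ge(1-E_\xi|\Lambda_\xi-1|)/2$, the event $\mathcal A$ implies that $|\Lambda_\xi-1|>\sigma$ for some $\xi$. Because $E_Q\zeta_\xi=0$, Taylor's formula gives, for $1\le|t|\le\kappa/(8s)$,
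$$E_0\Lambda_\xi^t=\exp\big(\nu E_Q[(1+s\zeta_\xi)^t-1]\big)\le\exp(C\nu s^2t^2).$$
Use Markov's inequality with $t=\pm5\log(1/\epsilon)/\log(1+\sigma)$. These values are admissible by our assumption on $\tau$, and for small $c_2$ the last bound is at most $1/\epsilon$. We obtain $P_0(\mathcal A)\le6\epsilon^4$.

By (4.1) and the Cauchy-Schwarz inequality,
$$vE_0\Delta+E_0[\Delta1_{\mathcal A}]\le C\sqrt{c_2}\,(w+\epsilon^2)\le c_0h .$$
Lemma 4.1 gives $n_B(c\epsilon)\ge c\nu w^{-p}\ge cU(\epsilon)/\log(1/\epsilon)$.

(c) If $q=1$, then $\tau\asymp1$ and (a) suffices. If $q>1$, take
$$h=w,\qquad v=Tw,\qquad b=2,\qquad s=\gamma/4,\qquad\nu=c_2/s^2 .$$
Here $s\asymp T^{q-1}\tau$, so a large constant $T$ ensures $s\ge2\tau/\kappa$. This gives the first condition in (4.2), and also $sh\ge\epsilon$. The event $\mathcal A$ is empty because $\Delta\le E_\xi\Lambda_\xi\le2S$. By (4.1), $vE_0\Delta\le CT\sqrt{c_2}\,h$. Lemma 4.1 gives $n_B(c\epsilon)\ge c\,w^{-p}/\tau^2=c\,U(\epsilon)$. □

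**Corollary 4.1** *For a two-sided cost, $p>2$ and $B_0\le B\le\infty$, the bounds (1.3) hold. Formula (1.4) holds for $p\ge3$, and Table 1 holds under the conditions in its caption.*

**Proof:** Combine Corollary 3.1 and Theorem 4.1. By (2.1), $\Psi_\infty\asymp V_\infty$ for $p\ge3$, and $\Psi_\infty\asymp U$ for $p\le3$. If $\rho(v)\asymp v^q$ and $B$ is fixed, the supremum in (1.2) is attained at an endpoint up to a constant factor. Hence
$$\Psi_B(\epsilon)\asymp\epsilon^{-2-(p-2)/q}+\epsilon^{-p(q+1)/(2q)}+\epsilon^{1-p}.$$
Comparing the three exponents gives the last three rows of the table. □

We can now say when a fuser benefits from leaving the class $\mathcal F$.

**Corollary 4.2** *Let the cost be two-sided, $p>2$ and $B_0\le B\le\infty$. If $\hat f$ is required to lie in $\mathcal F$, the sample size for (1.1) is of order $\epsilon^{-p}$. Without this requirement it is of the same order if $\lim_{v\to0}\rho(v)/v>0$, and it is $o(\epsilon^{-p})$ otherwise. For a cost $\varphi(z-x)$, $x\in\mathbb R$, the second case occurs exactly when $\varphi$ is differentiable everywhere.*

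**Proof:** The uniform entropy of $\mathcal F$ at radius $t$ is at most $Ct^{-p}$ [14, Theorem 2.7.1]. Let $W_1,\dots,W_n$ be independent centered random functionals on $\mathcal F$. Suppose that they are 2-Lipschitz in the uniform norm and vanish at a common member of $\mathcal F$. Hoeffding's inequality and Dudley's chaining bound, truncated at radius $n^{-1/p}$, give
$$E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}W_i(f)\Big|\le Cn^{1-1/p}. \tag{4.5}$$
Thus empirical cost minimization over $\mathcal F$ needs $O(\epsilon^{-p})$ examples.

For the converse, use the random law of Lemma 4.1 with $v=\kappa$, $s=1$ and all cells light. Take an ordinary sample of size $n\le M/T$. As in (4.3), $\mathcal G(f^\circ)\ge cM^{-1/p}$ with probability tending to one. Also $\mathcal G(\hat f)\le M^{-1}\sum_JW_J(\hat f)$, where $W_J(f)$ is the average of $-d_{\xi_J}(f-z_0)$ over $J$.

The set of visited cells is independent of the $\xi_J$. By (4.5), these cells contribute at most $CT^{1/p-1}M^{-1/p}$ with probability at least $9/10$. Given $\hat f$ and the sample, the contribution of the other cells is centered and has variance at most $4/M$. For a large constant $T$ and large $M$, the excess cost is therefore at least $cM^{-1/p}$ with probability at least $1/2$. Choose $M\asymp\epsilon^{-p}$.

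The unrestricted case follows from (2.1), Theorem 4.1(a), and Corollary 3.1 with $B=\infty$, because $\tau=\rho(w)/w$. Finally, a corner of $\varphi$ gives $\rho(v)\ge cv$. If there is no corner, $\varphi'$ is bounded, monotone and continuous. It is then uniformly continuous, so $\rho(v)=o(v)$. □

## 5 Implementation

Regard $N$ and $\beta$ as fixed, and count an evaluation of $\ell'$ or of $w(\cdot)$ as one operation. There are $O(\log n)$ levels, and each example meets one cube per level. We store the visited cubes in a dyadic tree.

The average $\bar f$ is maintained by recording when each coefficient last changed. The indices $t_i$ are drawn in advance, so that $G_i$ can be computed when the first stage reaches step $t_i$. Thus (3.1) needs $O(n\log n)$ preprocessing time and storage. A fused value $\hat f(y)$ is computed along one path of the tree in $O(\log n)$ time.

In the following examples, $\mathcal F$ is the Lipschitz class and $N\ge3$.

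**Example 1:** *Power costs.* Let $X\in[0,1]$, and let the cost be $|z-x|^q/q$ with $q\ge1$. Truncating a rule to $[0,1]$ never increases its cost. We may therefore continue the cost linearly for $|z-x|>1$ without changing the problem.

This cost is two-sided with $z_1=1/2$, $x_+=0$ and $x_-=1$. Take $x_0=1/2$ if $q\le2$, and $x_0=0$ otherwise. Its modulus is $\rho(v)\asymp v^{\min(q,2)}$, so
$$n_\infty(\epsilon)\asymp\epsilon^{-(N-1+1/\min(q,2))}.$$

For five sensors and $q=3/2$, the exponent is $5$ for fusers confined to $\mathcal F$ and $14/3$ for general fusers. It falls to $25/6$ under a fixed density bound $B\ge B_0$. The last value comes from the range $4<p<2q'$, which is empty for the square cost. □

**Example 2:** *Robust costs.* The absolute, quantile and dead-zone costs have corners. They require order $\epsilon^{-N}$ examples, and empirical minimization is optimal. Huber's cost has $\rho(v)\asymp v^2$ and requires order $\epsilon^{1/2-N}$ examples for unrestricted laws.

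Orders other than powers also occur. Let $\varphi$ be even, with $\varphi'(t)=1/\log(e/t)$ on $(0,1]$ and $\varphi'(t)=1$ for $t>1$. Then $\rho(v)\asymp v/\log(e/v)$, and $n_\infty(\epsilon)\asymp\epsilon^{-N}/\log(1/\epsilon)$. □

**Example 3:** *Decision fusion.* Let $X\in\{-1,1\}$, and score the output by the logistic cost $\log(1+e^{-xz})$. This cost is two-sided with $\rho(v)\asymp v^2$. The sample size is of order $\epsilon^{1/2-N}$ for unrestricted laws. For $N\ge5$, it is of order $\epsilon^{1-N}$ under a fixed density bound $B\ge B_0$. □

## 6 Conclusions

For two-sided convex costs and $N>2\beta$, the modulus of smoothness of the cost determines, up to logarithmic factors, the sample size needed to compete with the best Hölder fusion rule. This holds for unrestricted laws and under any sufficiently large density bound. For unrestricted laws and $N\ge3\beta$, the order is exact. Nadaraya-Watson corrections at many resolutions attain these bounds in nearly linear time.

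Three questions remain open. First, the correct logarithmic factors in (1.3) are not known for irregular moduli, or at $p=4$ and $p=2q'$ under a density bound. Second, our lower bounds use piecewise constant densities, so they do not cover the narrower class of Lipschitz densities assumed in [11], although the upper bounds do. Third, we do not know what replaces the modulus $\rho$ for non-convex costs.

## References

[1] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2016.

[4] J. Engel. A simple wavelet approach to nonparametric regression from recursive partitioning schemes. *Journal of Multivariate Analysis*, 49:242–254, 1994.

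[5] J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29:1189–1232, 2001.

[6] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *Proceedings of the Conference on Learning Theory*, 2015.

[7] P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, 2025.

[8] U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5:669–695, 2004.

[9] A. Rakhlin and K. Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.

[10] A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23(2):789–824, 2017.

[11] N. S. V. Rao. Nadaraya-Watson estimator for sensor fusion problems. In *Proceedings of the IEEE International Conference on Robotics and Automation*, 1997.

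[12] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.

[13] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6):1927–1968, 2011.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer-Verlag, New York, 1996.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the International Conference on Machine Learning*, 2003.
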